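# A Direct Proof that Polytopes are Sparse Polynomial Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kochdumper and Althoff proved that every bounded polytope can be represented exactly as a sparse polynomial zonotope. We prove this theorem with one formula and one application of the inequality of arithmetic and geometric means. The proof needs no induction over the vertices, no convex hull operation, and no case distinction, because the convex weights of a point serve as its factors. The formula is not compact: for $r$ vertices, its degree is at most $r+1$ and its expansion can have exponentially many generators. By a separate argument, we show that degree two suffices if up to $2r^2$ factors are allowed.

**Index Terms.** Polytopes, sparse polynomial zonotopes, quadratic zonotopes, set representations.

## I. Introduction

Polynomial zonotopes [1] describe sets as polynomial images of a cube and are used to enclose reachable sets of nonlinear systems. Since initial sets are often polytopes, it matters that these can be converted without error. The difficulty is that the convex weights of a point must sum to one, whereas the factors of a polynomial zonotope vary freely.

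### A. State of the Art

Kochdumper and Althoff introduced sparse polynomial zonotopes (SPZs) and showed that they include all bounded polytopes [2, Thm. 1]. Their proof joins the vertices by repeated use of a convex hull operation, which they derive from the Minkowski sum and the exact addition of SPZs. In [3], the same strategy gives a representation with exponents zero and one only.

The simplest earlier argument we know is that of Sigl and Althoff [4, Thm. 3.2]. They add one vertex at a time and obtain, by induction and up to reindexing, the *chain form*

$$
v_1+\sum_{k=1}^{r-1} t_1\cdots t_k\,(v_{k+1}-v_k),\qquad t_k\in[0,1]. \tag{1}
$$

This is the classical stick-breaking parametrization of convex weights. A change of variables turns it into an SPZ.

The theorem also follows from work of Fernando and Ueno in real algebraic geometry. They map a cube onto a ball, the ball onto a simplex, and the simplex onto the polytope [5, Lem. 2.10, Lem. 2.5, Cor. 2.6]. Their first map multiplies each point by a polynomial in its squared Euclidean norm.

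### B. Overview

We borrow from [5] the idea of a scalar polynomial multiplier, and our multiplier has a similar shape. Our contribution is to apply it directly to the sum of the weights, so that it leaves convex weights unchanged. The intermediate ball disappears, and surjectivity follows by substitution.

Sec. II contains the complete proof, which uses no result from [1]–[5], and compares it with the earlier ones. Sec. III is an independent supplement on degree two.

### C. Notation

Sets are written in calligraphic letters. The $i$-th column of a matrix $G$ is $G_{(\cdot,i)}$, and $E_{(k,i)}$ is the entry of $E$ in row $k$ and column $i$. Degree always means total degree.

## II. Conversion of Polytopes

### A. Set Representations

We recall the two definitions from [2], omitting the identifiers of the factors, which do not affect the set.

**Definition 1 (Sparse Polynomial Zonotope).** For $G\in\mathbb R^{n\times h}$, $G_I\in\mathbb R^{n\times q}$, and $E\in\mathbb N_0^{p\times h}$, the associated SPZ is

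$$
\mathcal{PZ}=\bigg\{\sum_{i=1}^h\Big(\prod_{k=1}^p\alpha_k^{E_{(k,i)}}\Big)G_{(\cdot,i)}+\sum_{j=1}^q\beta_jG_{I(\cdot,j)}\ \bigg|\ \alpha_k,\beta_j\in[-1,1]\bigg\}.
$$

The $\alpha_k$ are the dependent factors, and the columns of $G$ and $G_I$ are the dependent and independent generators.

The image of $[-1,1]^p$ under any polynomial map is thus an SPZ with $q=0$: list the coefficient vectors of its monomials in $G$ and their exponents in $E$. The same holds for the image of $[0,1]^p$, by the substitution $t_k=(1+\alpha_k)/2$.

**Definition 2 (Polytope).** The bounded polytope spanned by $v_1,\dots,v_r\in\mathbb R^n$, $r\ge1$, is

$$
\mathcal P=\bigg\{\sum_{i=1}^r\lambda_iv_i\ \bigg|\ \lambda_i\ge0,\ \sum_{i=1}^r\lambda_i=1\bigg\}.
$$

The points need not be distinct, and $\mathcal P$ need not be full-dimensional.

### B. Main Result

**Theorem 1 (Conversion Polytope).** *Every bounded polytope $\mathcal P$ is an SPZ without independent generators. Explicitly, $\mathcal P=F([0,1]^r)$ for the polynomial map*

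$$
F(t)=v_1+y^r\sum_{i=1}^r t_i\,(v_i-v_1),\qquad\text{with}\quad s=\sum_{i=1}^r t_i,\quad y=\frac{r+1-s}{r}. \tag{2}
$$

*Proof.* If $s=1$, then $y=1$ and $F(t)=\sum_i t_iv_i$. Hence $F$ attains every point of $\mathcal P$.

For any $t\in[0,1]^r$, the $r+1$ numbers $s,y,\dots,y$ are nonnegative and have arithmetic mean $1$. By the inequality of arithmetic and geometric means, their product satisfies $sy^r\le1$. Therefore

$$
F(t)=(1-sy^r)\,v_1+\sum_{i=1}^r y^rt_i\,v_i
$$

is a convex combination of the vertices and lies in $\mathcal P$. ∎

*Complexity:* The SPZ has $r$ dependent factors and degree at most $r+1$, so it has at most $\binom{2r+1}{r}$ generators.

**Example 1.** For the triangle with vertices $0$, $[1\ 0]^T$, and $[0\ 1]^T$, formula (2) reads

$$
F(t)=\Big(\frac{4-t_1-t_2-t_3}{3}\Big)^3\begin{bmatrix}t_2\\ t_3\end{bmatrix}.
$$

The convex weights $(0,\frac12,\frac12)$ give the edge midpoint $[\frac12\ \frac12]^T$. The weights $(0,1,1)$, whose sum is too large, give the interior point $[\frac8{27}\ \frac8{27}]^T$.

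### C. Comparison with Earlier Proofs

The proofs in [2]–[4] build the polytope recursively. Even in its shortest form, this approach needs an induction and the identity

$$
\operatorname{conv}\{v_1,\dots,v_r\}=\big\{(1-t)v_1+tx\ \big|\ t\in[0,1],\ x\in\operatorname{conv}\{v_2,\dots,v_r\}\big\}.
$$

To verify this identity from Def. 2, one divides the remaining weights by $1-\lambda_1$ and treats $\lambda_1=1$ separately.

The exceptional case reflects a singularity of the chain form. For a nondegenerate triangle and $0<\varepsilon\le1$, the points $v_1+\varepsilon(v_2-v_1)$ and $v_1+\varepsilon(v_3-v_1)$ have the unique preimages $(\varepsilon,0)$ and $(\varepsilon,1)$ under (1). Both points tend to $v_1$ as $\varepsilon\to0$, so the factors cannot be chosen continuously in the weights.

In Theorem 1 there is nothing to solve for: the point with weights $\lambda_i$ has the factors $\alpha_i=2\lambda_i-1$. The induction, the renormalization, and the exceptional case are all replaced by the scalar inequality $sy^r\le1$. This inequality is itself elementary, since $s=r+1-ry$ gives

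$$
1-sy^r=(1-y)^2\,(1+2y+\dots+ry^{r-1}).
$$

Compared with [5], one map replaces three, and no derivative has to be examined.

The earlier proofs are already short, and our gain lies in the argument, not in the size of the output. Formula (2) does not give the exponents zero and one of [3]. For computations the chain form remains preferable, since substituting $t_k=\alpha_k^2$ in (1) gives an SPZ with only $r$ generators.

## III. Reduction of the Polynomial Degree

The degrees of (1) and (2) grow with the number of vertices. We now show that every polytope is a *quadratic zonotope* [1], [6], that is, an SPZ of degree at most two. To our knowledge, this has not been observed before.

### A. Preliminary Decomposition

The following known fact underlies Walker's alias method [7], [8]. We include its proof for completeness.

**Lemma 1 (Alias Decomposition).** *Let $m_1,\dots,m_r\ge0$ have sum $r$. Then there are $\theta_j\in[0,1]$ and indices $k_j\in\{1,\dots,r\}$ such that*

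$$
\sum_{j=1}^r m_jv_j=\sum_{j=1}^r\big((1-\theta_j)v_j+\theta_jv_{k_j}\big).
$$

*Proof.* For $r=1$, take $\theta_1=0$ and $k_1=1$. For $r>1$, choose distinct indices $j,k$ with $m_j$ minimal and $m_k$ maximal, so that $m_j\le1\le m_k$. Set $\theta_j=1-m_j$ and $k_j=k$, and subtract $m_jv_j+\theta_jv_k$ from the left-hand side. What remains is a combination of the $r-1$ points $v_i$, $i\ne j$, with nonnegative coefficients of sum $r-1$. The claim follows by induction. ∎

### B. Quadratic Representation

Let $N$ be the smallest power of two with $N\ge r$. Choose pairwise orthogonal vectors $w_1,\dots,w_r\in\{-1,1\}^N$, for example columns of Sylvester's matrix $H_N$, where

$$
H_1=[1],\qquad H_{2m}=\begin{bmatrix}H_m&H_m\\ H_m&-H_m\end{bmatrix}.
$$

We use squared correlations with these vectors to select a vertex, a device familiar from the Bernstein–Vazirani algorithm [9].

**Proposition 1 (Quadratic Conversion).** *The polytope $\mathcal P$ is the image of $[-1,1]^{rN}$ under the map*

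$$
Q(a_1,\dots,a_r)=\frac1r\sum_{j=1}^r Q_j(a_j),\qquad\text{with}\quad Q_j(a)=v_j+\sum_{i=1}^r\Big(\frac{w_i^Ta}{N}\Big)^2(v_i-v_j),
$$

*where $a_1,\dots,a_r\in[-1,1]^N$. This map has degree at most two, and degree one does not suffice for all polytopes.*

*Proof.* The vectors $w_i/\sqrt N$ are orthonormal. For $a\in[-1,1]^N$, Bessel's inequality gives

$$
\sum_{i=1}^r\Big(\frac{w_i^Ta}{N}\Big)^2\le\frac{\|a\|_2^2}{N}\le1.
$$

Thus each $Q_j(a_j)$ is a convex combination of the vertices, and so is their average $Q$.

Conversely, let $x=\sum_j\lambda_jv_j\in\mathcal P$. Apply Lemma 1 to $m_j=r\lambda_j$ and put $a_j=\sqrt{\theta_j}\,w_{k_j}\in[-1,1]^N$. By orthogonality, $Q_j(a_j)=(1-\theta_j)v_j+\theta_jv_{k_j}$, so $Q(a_1,\dots,a_r)=x$.

Finally, an affine image of a cube is centrally symmetric, whereas a nondegenerate triangle is not. ∎

*Complexity:* The SPZ has $rN<2r^2$ dependent factors and at most $1+rN(N+1)/2=\mathcal O(r^3)$ generators.

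## IV. Conclusions

The representation of bounded polytopes by SPZs follows from a single polynomial that fixes convex weights and scales all other weights in the unit cube to a sum of at most one. One inclusion is a substitution, and the other is the inequality of arithmetic and geometric means. A separate construction with more factors shows that quadratic zonotopes already include all bounded polytopes.
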